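\documentclass[english,a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newenvironment{hyp}[1]{\begin{enumerate}[label=\textsf{(#1)},leftmargin=16mm]}{\end{enumerate}}

\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\Cs}{\mathsf C}
\newcommand{\Es}{\mathsf E}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\rmd}{\mathrm d}
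\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Which Targets Can Be Sampled Exactly\\ from a Black-Box Markov Chain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Importance Markov chain of Andral, Douc, Marival and Robert turns a Markov chain of unknown mixing time into an exact sampler for a reweighted version of its invariant law. We determine all the changes of target for which such a construction exists, in the following black-box model. The instrumental chain has countably many states and is observed through a statistic with finitely many values. The stationary law $p$ of this statistic is unknown, and the target is a given function $\Phi(p)$. The algorithm is time-homogeneous, has a general memory, and may run, copy and tilt any finite number of chains. It is exact if its stationary output has law $\Phi(p)$.
We prove that some algorithm is exact for all instrumental chains if and only if the log-density of $\Phi(p)$ is locally Lipschitz in $p$ for the supremum norm. The algorithm can in addition preserve geometric ergodicity, with time counted in instrumental transitions, if and only if $\Phi$ is also a rational function. If it must moreover process a single trajectory and work for all $p$, only the targets of the Importance Markov chain remain. It follows that, in this model, no MCMC-within-MCMC algorithm is both exact and geometrically ergodic for the doubly intractable posterior or the cut distribution of a discrete exponential family whose prior has a density.
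\end{abstract}

\section{Introduction}

Many Monte Carlo methods are designed under the assumption that independent draws from an \textit{instrumental} distribution $\tilde\pi$ are available. In practice one often has only a Markov kernel $Q$ that leaves $\tilde\pi$ invariant, with no usable bound on its mixing time. Substituting the output of this kernel for the independent draws sometimes leaves the method exact, and sometimes introduces a bias that no amount of iteration removes.

Importance sampling and rejection sampling are of the first kind. Andral, Douc, Marival and Robert \cite{ADMR} replicate each state of the instrumental chain a random number of times, with mean proportional to its importance weight. The resulting Importance Markov chain (IMC) has the reweighted distribution as a stationary marginal, however slowly $Q$ mixes, and it inherits geometric ergodicity from $Q$ under mild conditions. These authors call it a \textit{meta-algorithm}: it builds an exact Markov chain for one distribution on top of a Markov chain for another.

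Other methods are of the second kind. The auxiliary variable algorithms for doubly intractable posteriors \cite{Moller,Murray} need exact draws from the model. Replacing these by an inner MCMC run gives the double Metropolis--Hastings algorithm \cite{Liang}, which is widely used but inexact; see \cite{HKP} for a recent review. The same difficulty arises for the cut distributions of modular inference \cite{Plummer}. The usual remedies either give up time-homogeneity \cite{ALR,LG} or return signed weights in place of a sample \cite{Lyne}.

This paper locates the boundary between the two situations. We suppose that the instrumental chain is a black box on a countable space, observed through a statistic with finitely many values. Its stationary law $p$ ranges over a connected open set, and the target is $\Phi(p)$ for a known map $\Phi$. A meta-algorithm may keep any number of instrumental chains, copy or discard them, and run them under any tilt of $\tilde\pi$ by the statistic. Time is counted in calls to the black box. We obtain three equivalences.
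\begin{itemize}
\item There is a meta-algorithm that is exact for every instrumental chain if and only if $\Phi$ is locally log-Lipschitz (Theorem~\ref{thm:lip}). One trajectory is then enough.
\item There is one that also preserves geometric ergodicity if and only if $\Phi$ is in addition rational (Theorem~\ref{thm:rat}). An IMC with signed weights, run on finitely many independent trajectories, is then enough.
\item With a single trajectory, and no restriction on $p$, exactness and geometric ergodicity can be achieved together only for a reweighting followed by a fixed Markov kernel (Theorem~\ref{thm:one}). This is a converse to the results of \cite{ADMR}.
\end{itemize}
The necessary conditions hold even if exactness is required only for reversible instrumental kernels.

The closest earlier work concerns independent input, where the question is the Bernoulli factory problem of turning $p$-coins into an $f(p)$-coin. Keane and O'Brien \cite{KO} showed that this is possible for continuous $f$ satisfying a polynomial boundary condition. Nacu and Peres \cite{NP} showed that exponential tails for the running time correspond to real-analytic $f$, and obtained the Lipschitz property as a necessary condition for a bounded mean. Rational functions arise when the machine is a finite automaton \cite{MP}, and have efficient multivariate factories \cite{Morina}. Jacob and Thiery \cite{JT} studied the related problem of nonnegative unbiased estimation. The Markov case does not reduce to these results, because an exact draw cannot be extracted from an unknown chain \cite{AGT} without further information, such as its number of states \cite{LW}. The answer is indeed different. The function $f(p)=e^{-p}$ has a factory with exponential tails, yet by Theorem~\ref{thm:rat} it has no exact and geometrically ergodic meta-algorithm, even with unlimited memory.

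Several ingredients of the proofs are borrowed. Our constructions combine the replication step of \cite{ADMR} with randomized telescoping sums \cite{McLeish,RG,BG} and with Loynes' construction of a stationary queue \cite{Loynes}. The idea of defeating an algorithm by perturbations too rare to be seen in a given time is that of \cite{AGT,JT}. The proof of rationality uses the Yosida--Kakutani quasi-compactness argument \cite{YK} and singular perturbation of Markov chains \cite{AFH}.

The plan is the following.
\begin{enumerate}
\item We first define meta-algorithms and their exactness.
\item We then extend the IMC to signed weights, which need not be integrable, and identify its invariant probability measure.
\item We state the three characterizations. The longer proofs are in the appendix.
\item Finally, we apply them to doubly intractable posteriors and cut distributions.
\end{enumerate}

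\section{Notations}\label{sec:not}

Let $\A=\{1,\dots,d\}$ with $d\ge2$. On $\RR^d$ we use the $\ell^1$ norm $|\cdot|$, the scalar product $\langle\cdot,\cdot\rangle$ and the canonical basis $(\ee_a)$. The set of probability vectors with positive entries is $\Delta$, and $\bar\Delta$ is its closure. A \textit{tilt} is a vector $w\in(0,1]^d$. For $v\in(0,\infty)^d$ we set $v^w(a)=v(a)w(a)/\langle v,w\rangle$.

For a finite signed measure $\mu$, we write $\|\mu\|$ for the total mass of $|\mu|$, $\|\mu\|_V=|\mu|(V)$, and $\mu|_{\Cs}$ for the restriction to $\Cs$. Irreducible means $\phi$-irreducible \cite{MT}, so that an irreducible kernel has at most one invariant probability measure. An irreducible kernel $P$ with invariant probability measure $\bar\pi$ is \textit{geometrically ergodic} if, for some $\rho<1$, $\|P^n(\omega,\cdot)-\bar\pi\|=O(\rho^n)$ for $\bar\pi$-almost every $\omega$. A set $\Cs$ is \textit{petite} if there are $n\ge1$, $c>0$ and a probability measure $\chi$ such that
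\begin{equation}\label{eq:petite}
n^{-1}\sum_{t=1}^nP^t(\omega,\cdot)\ge c\chi,\qquad \omega\in\Cs .
\end{equation}
We use three standard facts on irreducible kernels on standard Borel spaces.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Finite unions of petite sets are petite, and the space is an increasing union of petite sets \cite[Propositions 5.5.5 and 5.5.6]{MT}.
\item\label{F2} If $P$ is geometrically ergodic, there are a function $V$ with values in $[1,\infty]$ and constants $C<\infty$, $\rho<1$ such that $\bar\pi(V)<\infty$ and $\|P^n(\omega,\cdot)-\bar\pi\|_V\le C\rho^nV(\omega)$ for all $n$ and $\omega$ \cite[Proposition 2.1]{RR}.
\item\label{F3} Let $P$ be aperiodic on a countable space, with $\bar\pi(\omega)>0$. Geometric ergodicity is equivalent to geometric convergence of $P^n(\omega,\omega)$ to $\bar\pi(\omega)$, and also to the existence of an exponential moment for the return time to $\omega$ \cite[Chapter 15]{MT}.
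\end{enumerate}

\section{Meta-algorithms}

\subsection{Formal definition}

Throughout, $U\subset\Delta$ is a nonempty connected open set, $\Y$ is a measurable space, and $\Phi$ maps $U$ to the probability measures on $\Y$. The algorithm may depend on $U$ and $\Phi$. What it does not know is the instance.

\begin{definition}
An \textit{instance} consists of:
\begin{itemize}
\item a countable set $\X$, a \textit{label} map $\ell:\X\to\A$, and a point $x_\star$ with $\ell(x_\star)=1$;
\item a positive probability vector $\tilde\pi$ on $\X$ whose \textit{label law} $p=\tilde\pi\circ\ell^{-1}$ belongs to $U$;
\item for each tilt $w$, an irreducible aperiodic kernel $Q_w$, measurable in $w$, with invariant probability measure $\tilde\pi_w(x)\propto w(\ell(x))\tilde\pi(x)$.
\end{itemize}
We write $Q$ for the kernel of the tilt $(1,\dots,1)$. The instance is \textit{finite} if $\X$ is finite, and \textit{reversible} if every $Q_w$ is reversible. The \textit{ideal} instance of $p$ is given by $\X=\A$, $\ell(a)=a$ and $Q_w(a,\cdot)=p^w$.
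\end{definition}

The ideal instance is finite and reversible. It is the case where every kernel happens to be an exact sampler.

A \textit{meta-algorithm} has a memory $m$ in a standard Borel space. The memory determines, measurably, the number $r(m)\ge0$ of points of $\X$ currently held, an index $i(m)\in\{0,\dots,r(m)\}$, a tilt $w(m)$, and a sub-probability measure $\Gamma(m,\cdot)$ on $\Y$. A \textit{configuration} is a tuple $\omega=(m,x_1,\dots,x_{r(m)})$, and we set $x_0=x_\star$. The last ingredient is a Markov kernel $T(m,a;\cdot)$. It returns a new memory $m'$ and a map $\sigma:\{1,\dots,r(m')\}\to\{0,\dots,r(m)+1\}$ that specifies which points are kept or copied.

\begin{algorithm}[h]
\caption{One step of a meta-algorithm from $(m,x_1,\dots,x_r)$}
\label{alg:meta}
\begin{algorithmic}[1]
\State Output a draw from $\Gamma(m,\cdot)$, or nothing with probability $1-\Gamma(m,\Y)$
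\State Draw $x_{r+1}\sim Q_{w(m)}(x_{i(m)},\cdot)$
\State Draw $(m',\sigma)\sim T(m,\ell(x_{r+1});\cdot)$
\State Move to $(m',x_{\sigma(1)},\dots,x_{\sigma(r(m'))})$
\end{algorithmic}
\end{algorithm}

On a given instance, Algorithm~\ref{alg:meta} defines a Markov kernel $P$ on the set $\Es$ of configurations. We regard $r$ and $\Gamma$ as defined on $\Es$.

\begin{definition}
The meta-algorithm is \textit{exact} on an instance if $P$ is irreducible and has an invariant probability measure $\bar\pi$ such that $\bar\pi\Gamma=c\,\Phi(p)$ for some $c>0$. It is \textit{geometric} on the instance if $(I+P)/2$ is geometrically ergodic.
\end{definition}

Exactness says that the stationary chain outputs an unweighted sample from $\Phi(p)$ at a positive rate. One step is one call to the black box, so an inner loop of fixed length makes $P$ periodic. This is the reason for using $(I+P)/2$.

Finally, a meta-algorithm is \textit{single-trajectory} if $r\equiv i\equiv1$, $w\equiv(1,\dots,1)$, and each step is of one of two kinds. With a probability $\beta(m)$ it \textit{reads}: the new point replaces the old one. Otherwise it \textit{idles}: the new point is discarded and its label is not used. Such an algorithm is an online post-processing of one trajectory of $Q$.

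\subsection{Examples}

The IMC with a weight $\varrho(\ell(x))$ is a single-trajectory meta-algorithm. Its memory holds the current label and the number of replicas left, and it idles while it outputs them. Its target is $\Phi(p)(a)\propto\varrho(a)p(a)$.

Metropolis--Hastings with proposal $Q$, simulated and parallel tempering over a family of tilts, and particle systems with resampling all have the form of Algorithm~\ref{alg:meta}. So does double Metropolis--Hastings. There the label is the sufficient statistic, the memory contains the current and proposed parameters, and the inner chain starts from the data $x_\star$.

\begin{remark}\label{rem:scope}
The model excludes algorithms that use the internal structure of the kernels, such as monotone coupling from the past, and algorithms that rely on a promise that some $Q_w$ mixes at a known rate. An algorithm whose inner runs grow with the iteration number has no invariant probability measure, so it is not exact in our sense even when it is consistent.
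\end{remark}

\section{The signed Importance Markov chain}

\subsection{The extended Markov chain}

Fix a probability measure $\nu$ on $\Y$. Weights will be elements of $L^\infty(\nu)$, with maxima and positive parts taken pointwise. The algorithm holds $k$ points and works in rounds. In round $t$ it moves each point by $Q$ and updates a \textit{record}, which takes countably many values, using the new labels and auxiliary randomness. The record determines a signed weight $\xi_t\in L^\infty(\nu)$. The points and the record form a Markov chain $(Z_t)$ on a countable set, which we call the \textit{driver}.

A negative weight cannot be turned into replicas. It is therefore stored as a debt $D_t$ and deducted from later weights.

\begin{algorithm}[h]
\caption{Round $t$ of the signed Importance Markov chain}
\label{alg:signed}
\begin{algorithmic}[1]
\State Move the driver from $Z_{t-1}$ to $Z_t$, using $k$ steps, and compute $\xi_t$
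\State Set $\varrho_t=(\xi_t-D_{t-1})^+$ and $D_t=(D_{t-1}-\xi_t)^+$
\State Idle for $N_t=\lceil\nu(\varrho_t)\rceil$ steps, each with output measure $\varrho_t\nu/N_t$
\end{algorithmic}
\end{algorithm}

There is no output in line 1. The debt ranges over the countable set generated from $0$ by the recursion in line 2. Hence Algorithm~\ref{alg:signed} is a meta-algorithm with countable memory, and it is single-trajectory if $k=1$. If the weights are nonnegative, the debt stays at zero and the number of outputs has conditional mean $\nu(\xi_t)$, which is the unbiasedness assumption of \cite{ADMR}.

\subsection{Invariant probability measure}

We make two assumptions.
\begin{hyp}{H1}
\item\label{H1} The driver has a positive recurrent class that is accessible from every state.
\end{hyp}
Let $(Z_t)_{t\in\mathbb Z}$ be the stationary driver, and set $S_t=\sum_{s=0}^{t-1}\xi_{-s}$ for $t\ge0$.
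\begin{hyp}{H2}
\item\label{H2} There are $\varepsilon>0$ and $\bar\xi\in L^\infty(\nu)$ with $\bar\xi\ge\varepsilon$ such that $\|S_t/t-\bar\xi\|_\infty\to0$ almost surely.
\end{hyp}
We do not assume that $\xi_0$ is integrable.

\begin{proposition}\label{prop:signed}
Assume \ref{H1} and \ref{H2}. Then the kernel $P$ of Algorithm~\ref{alg:signed} is irreducible and has an invariant probability measure $\bar\pi$, and $\bar\pi\Gamma$ is a positive multiple of $\bar\xi\nu$.
\end{proposition}

\begin{proof}
If the recursion is started from $D_{-n}=D$, induction gives
\[
D_0=\max(0,-S_1,\dots,-S_{n-1},D-S_n).
\]
Let $\tau\ge1$ be the smallest integer such that $S_t\ge\varepsilon t/2$ for all $t\ge\tau$. It is almost surely finite by \ref{H2}, and
\begin{equation}\label{eq:loynes}
D_0=D_0^*:=\sup_{t\ge0}(-S_t)=\max_{0\le t<\tau}(-S_t)\qquad\text{whenever } n\ge\max(\tau,2\|D\|_\infty/\varepsilon).
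\end{equation}
Define $D_t^*$ by shifting time. It is a function of $(Z_s)_{s\le t}$ and satisfies the recursion, so $(Z_t,D_t^*)$ is a stationary version of the Markov chain $(Z_t,D_t)$.

Let $y$ be a state charged by the law of $(Z_0,D_0^*)$, and let $z$ be in the recurrent class of the driver. By ergodicity, $\PP(Z_{-n}=z,\,(Z_0,D^*_0)=y)$ has a positive Ces\`aro limit, whereas $\PP(\tau>n)\to0$. By \eqref{eq:loynes}, $y$ is accessible from $(z,D)$ for every $D$. With \ref{H1}, this shows that $P$ is irreducible.

Let $\varrho_t^*$ be the weights of the stationary version. Summing the identity $\varrho_t-D_t=\xi_t-D_{t-1}$ gives, for any measurable $\B\subset\Y$,
\[
\frac1t\sum_{s=0}^{t-1}\nu(\varrho^*_{-s}\ind_\B)=\frac{\nu(S_t\ind_\B)}t+\frac{\nu(D_0^*\ind_\B)-\nu(D^*_{-t}\ind_\B)}t .
\]
The right-hand side tends to $\nu(\bar\xi\ind_\B)$ in probability. By the ergodic theorem for nonnegative variables, the left-hand side tends to $\EE[\nu(\varrho_0^*\ind_\B)]$. The two limits are therefore equal. In particular a stationary round lasts at most $k+1+\nu(\bar\xi)$ steps on average. The expected occupation measure of such a round is finite and $P$-invariant, and its image under $\Gamma$ is $\bar\xi\nu$.
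\end{proof}

\section{The attainable targets}

\subsection{Exactness}

We say that $\Phi$ is \textit{locally log-Lipschitz} if the following holds.
\begin{hyp}{H$_{\mathrm{lip}}$}
\item\label{Hlip} Every point of $U$ has a neighbourhood on which, for some $L<\infty$, the inequality of measures $\Phi(p)\le e^{L|p-q|}\,\Phi(q)$ holds for all $p,q$.
\end{hyp}
When $\Y$ is finite and all the probabilities $\Phi(p)(y)$ are positive, this is ordinary local Lipschitz continuity.

\begin{theorem}\label{thm:lip}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ satisfies \ref{Hlip}.
\item Some single-trajectory meta-algorithm is exact on every instance.
\item Some meta-algorithm is exact on every reversible instance.
\end{enumerate}
\end{theorem}

We first describe the algorithm of (ii). Assume \ref{Hlip}, fix $p_*\in U$ and take $\nu=\Phi(p_*)$. Since $U$ is connected, each $\Phi(p)$ has a density $f_p$ with respect to $\nu$ that is bounded and bounded away from zero. Define $\varphi:\bar\Delta\to L^\infty(\nu)$ by
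\[
\varphi(p)=f_p/\|f_p\|_\infty\quad\text{if }p\in U,\qquad \varphi(p)=0\quad\text{otherwise.}
\]
Then $0\le\varphi\le1$, and $\|\varphi(p)-\varphi(q)\|_\infty\le2L|p-q|$ on the neighbourhoods given by \ref{Hlip}.

Let $(X_t)$ be the instrumental chain and let $n_j=2^{2^j}$ for $j\ge0$, so that $n_{j+1}=n_j^2$. Let $\hat p_{j,t}$ be the empirical law of the labels in the time window $(t-n_j,t]$. Let $B_{j,t}$ be Bernoulli variables with mean $n_j^{-2}$, independent of each other and of $(X_t)$. With the convention $\varphi(\hat p_{-1,t})=0$, set
\begin{equation}\label{eq:xi}
K_{j,t}=\varphi(\hat p_{j,t})-\varphi(\hat p_{j-1,t}),\qquad \xi_t=\sum_{j\ge0}n_j^2B_{j,t}K_{j,t}.
\end{equation}
The algorithm draws $B_{j,t}$ at time $t-n_j+1$, and opens the window if $B_{j,t}=1$. The record consists of $\xi_t$ and of the open windows, with their levels and the labels seen in them so far. As $\sum_jn_j\cdot n_j^{-2}<\infty$, only finitely many windows are open at any time, also in the stationary regime.

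Without a rate of mixing we have no bound on $\EE\|\xi_0\|_\infty$. The law of large numbers holds nevertheless.

\begin{lemma}\label{lem:lln}
Assume \ref{Hlip}. On every instance, the driver defined by \eqref{eq:xi} satisfies \ref{H1} and \ref{H2} with $\bar\xi=\varphi(p)$.
\end{lemma}
\begin{proof}
See Section~\ref{app:lln}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Lemma~\ref{lem:lln} and Proposition~\ref{prop:signed} show that (i) implies (ii), which clearly implies (iii). The implication from (iii) to (i) is proved in Section~\ref{app:lip}.
\end{proof}

\subsection{Geometric ergodicity}

A \textit{form of degree $k$} is a homogeneous polynomial whose coefficients are finite signed measures $\nu_a$ on $\Y$. We write it, together with its total mass, as
\begin{equation}\label{eq:form}
\Psi(p)=\sum_{a\in\A^k}p(a_1)\cdots p(a_k)\,\nu_a,\qquad \psi(p)=\Psi(p)(\Y).
\end{equation}
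We say that $\Phi$ is \textit{rational} if the following holds.
\begin{hyp}{H$_{\mathrm{rat}}$}
\item\label{Hrat} There is a form $\Psi$ such that $\psi>0$ and $\Phi=\Psi/\psi$ on $U$.
\end{hyp}

\begin{theorem}\label{thm:rat}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If some meta-algorithm is exact on every finite reversible instance and geometric on every ideal instance, then \ref{Hrat} holds.
\item If \ref{Hlip} and \ref{Hrat} hold, then some signed IMC is exact on every instance, and geometric on every instance for which $Q$ is geometrically ergodic.
\end{enumerate}
Consequently, a meta-algorithm with the two properties in (ii) exists if and only if \ref{Hlip} and \ref{Hrat} hold.
\end{theorem}
\begin{proof}
See Sections~\ref{app:global} and~\ref{app:geo}. The last assertion follows from (i), (ii) and Theorem~\ref{thm:lip}.
\end{proof}

In (i), a rate of convergence is assumed only in the most favourable case, where the kernels are exact samplers. Part (i) rests on a local statement, which needs this assumption at a single point.

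\begin{proposition}\label{prop:local}
Let $p^\circ\in U$. Assume that a meta-algorithm is geometric on the ideal instance of $p^\circ$, and exact on all reversible instances with at most $d^2$ states whose label law is in some neighbourhood of $p^\circ$. Then, near $p^\circ$, the map $\Phi$ is real-analytic and satisfies $\psi\Phi=\Psi$ for a form $\Psi$ with $\psi\not\equiv0$. In particular, the measures $\Phi(p)$ for $p$ near $p^\circ$ span a finite-dimensional space.
\end{proposition}
\begin{proof}
See Section~\ref{app:local}.
\end{proof}

\begin{remark}
The mechanism is the following. Split the instrumental distribution into $d$ modes with almost the same label law, and let the kernel jump to mode $z$ with a small probability proportional to $u_z$. A geometrically ergodic algorithm forgets its past too quickly to tell the modes apart, and as a result its stationary output is a ratio of power series in $u$ around $0$. If the algorithm is exact, this ratio depends only on $u/|u|$. A ratio of power series with this property is a rational function.
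\end{remark}

\subsection{A converse for the Importance Markov chain}

\begin{theorem}\label{thm:one}
Let $U=\Delta$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some single-trajectory meta-algorithm is exact on every finite reversible instance and geometric on every ideal instance.
\item There are a nonzero weight $\varrho:\A\to[0,\infty)$ and a Markov kernel $G$ from $\A$ to $\Y$ such that
\[
\Phi(p)=\frac{\sum_{a}p(a)\varrho(a)G(a,\cdot)}{\sum_ap(a)\varrho(a)},\qquad p\in\Delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{app:one}.
\end{proof}

The targets in (ii) are those obtained by running the IMC of \cite{ADMR} with weight $\varrho$ and applying $G$ to each replica.

\section{MCMC within MCMC}

Let $s:\A\to\RR^m$ be a nonconstant statistic. For $\theta\in\RR^m$, let $w_\theta$ be the tilt proportional to $a\mapsto e^{\theta\cdot s(a)}$ with maximum $1$. The laws $\tilde\pi_{w_\theta}$ form an exponential family with normalizing function $\sum_ap(a)e^{\theta\cdot s(a)}$. Ising, Potts and exponential random graph models are of this form, with $\tilde\pi$ uniform and $p$ the unknown density of states. Let $\pi_0$ be a probability measure on $\RR^m$ with a Lebesgue density. For $p\in U=\Delta$, define
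\[
\Phi_{\mathrm{post}}(p)(\rmd\theta)\propto p^{w_\theta}(1)\,\pi_0(\rmd\theta),\qquad
\Phi_{\mathrm{cut}}(p)(\rmd\theta\times\{a\})=p^{w_\theta}(a)\,\pi_0(\rmd\theta).
\]
The first is the posterior of $\theta$ given the observation $x_\star$. The second is a cut distribution, in which $\theta$ keeps the law $\pi_0$ and the label follows its conditional law given $\theta$.

\begin{corollary}\label{cor:nogo}
Let $\Phi$ be $\Phi_{\mathrm{post}}$ or $\Phi_{\mathrm{cut}}$, and let $p^\circ\in\Delta$. A meta-algorithm that is geometric on the ideal instance of $p^\circ$ fails to be exact on some reversible instance with at most $d^2$ states, whose label law can be taken arbitrarily close to $p^\circ$.
\end{corollary}

\begin{proof}
Let $p_t=(1-t)p^\circ+t\ee_1$ and $y(\theta)=\sum_ap^\circ(a)e^{\theta\cdot(s(a)-s(1))}$. Then
\[
p_t^{w_\theta}(1)=\frac{p_t(1)}{(1-t)y(\theta)+t}.
\]
The function $y$ is analytic and nonconstant, so its law under $\pi_0$ has no atom. The functions $y\mapsto1/((1-t)y+t)$, $t\in(0,1)$, have distinct poles and are thus linearly independent on every infinite subset of $(0,\infty)$. Hence the measures $\Phi_{\mathrm{post}}(p_t)$ are linearly independent. Restricting to $a=1$ shows that the same holds for the measures $\Phi_{\mathrm{cut}}(p_t)$. The conclusion of Proposition~\ref{prop:local} therefore fails.
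\end{proof}

Within the model, the bias of double Metropolis--Hastings thus cannot be removed while keeping geometric ergodicity, whatever the acceptance rule, the tempering scheme or the population of auxiliary chains. The assumption on the rate cannot be dropped. Indeed $p^w\le\kappa^2q^w$ as soon as $q/\kappa\le p\le\kappa q$, so both targets satisfy \ref{Hlip} and Theorem~\ref{thm:lip} applies to them.

\section{Conclusion}

In the black-box model, a Markov chain can replace independent draws without bias for every locally log-Lipschitz target, and for no other. Geometric ergodicity can be kept only for rational targets, and with a single trajectory only for reweightings. In each case a version of the Importance Markov chain reaches all the attainable targets.

The algorithm of Theorem~\ref{thm:lip} is an existence result, and we make no claim about its efficiency. Two questions remain open: which subgeometric rates can be attained for a given smoothness of $\Phi$, and how the characterizations extend to statistics with infinitely many values.

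\appendix

\section{Postponed proofs}

\subsection{Proof of Lemma~\ref{lem:lln}}\label{app:lln}

Take $(X_t)_{t\in\mathbb Z}$ stationary, together with the variables $(B_{j,t})_{j\ge0,t\in\mathbb Z}$. This gives a stationary ergodic version of the driver, which is therefore supported on one positive recurrent class. Now start a second driver from any state with point $x$. Couple it with the stationary one conditioned on $X_0=x$, using the same trajectory and the same new windows. The two coincide once the finitely many windows open at time $0$ have closed. This proves \ref{H1}.

Since $\varphi(p)$ is bounded away from zero, it remains to prove that $S_t/t\to\varphi(p)$. Fix an integer $h$ with $2^h\ge8(4d+2)$. For $t\ge n_h$, let $J(t)$ be the largest $j$ such that $n_{j+h}\le t$. Then $S_t=S_t^{(1)}+S_t^{(2)}+S_t^{(3)}$, where, with $s$ running over $0\le s<t$,
\begin{gather*}
S_t^{(1)}=\sum_s\varphi(\hat p_{J(t),-s}),\qquad
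S_t^{(2)}=\sum_s\sum_{j\le J(t)}(n_j^2B_{j,-s}-1)K_{j,-s},\\
S_t^{(3)}=\sum_s\sum_{j>J(t)}n_j^2B_{j,-s}K_{j,-s}.
\end{gather*}

\paragraph{First term.} For any fixed $J$, the ergodic theorem gives almost surely
\[
\limsup_{t\to\infty}\|S_t^{(1)}/t-\varphi(p)\|_\infty\le\EE\Big[\sup_{j\ge J}\|\varphi(\hat p_{j,0})-\varphi(p)\|_\infty\Big].
\]
The right-hand side tends to $0$ as $J\to\infty$, because $\hat p_{j,0}\to p$ almost surely and $\varphi$ is bounded and continuous at $p$.

\paragraph{Second term.} Condition on $(X_t)$. At level $j$, the variables $K_{j,-s}$ take at most $(n_j+1)^{2d}\le n_j^{4d}$ values, each of norm at most $1$. Group the indices $s$ according to this value. By Hoeffding's inequality, the sum of $n_j^2B_{j,-s}-1$ over one group exceeds $n_j^2t^{3/4}$ in absolute value with probability at most $2e^{-2\sqrt t}$. There are at most $2t$ groups over all the levels $j\le J(t)$. By the Borel--Cantelli lemma, almost surely for large $t$,
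\[
\|S_t^{(2)}\|_\infty\le t^{3/4}\sum_{j\le J(t)}n_j^{4d+2}\le2t^{3/4}n_{J(t)}^{4d+2}\le2t^{7/8}.
\]

\paragraph{Third term.} Cut $\mathbb Z$ into blocks, a new block starting at each visit of $(X_t)$ to $x_\star$. Let $L_s$ be the length of the block that contains $s$. The blocks preceding the one that contains $0$ are independent excursions from $x_\star$, with integrable lengths. Hence the longest block meeting $[-n,0]$ has length $o(n)$ almost surely.

Let $E_{j,s}$ be the event that $L_{s'}\le n_{j+h}$ for all $s'\in(s-n_j,s]$. If $j>J(t)$ and $0\le s<t$, the window $(-s-n_j,-s]$ lies in $[-2n_{j+h},0]$. So almost surely, for large $t$, all these events $E_{j,-s}$ occur, and their indicators can be inserted in $S_t^{(3)}$. The ergodic theorem then gives, for any fixed $J$,
\begin{equation}\label{eq:third}
\limsup_{t\to\infty}\|S_t^{(3)}\|_\infty/t\le\sum_{j>J}\EE\big[\|K_{j,0}\|_\infty\ind_{E_{j,0}}\big].
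\end{equation}
It is enough to show that this series converges.

Let $j$ be large, and set $b=n_{j-3}$ and $c_j=\EE[\ee_{\ell(X_0)}\mid L_0\le b]$. We have $c_j\to p$. Since $\varphi$ is bounded, and Lipschitz near $p$, there is a constant $C$ such that
\begin{equation}\label{eq:lipc}
\|\varphi(v)-\varphi(c_j)\|_\infty\le C|v-c_j|\qquad\text{for all }v\in\bar\Delta\text{ and all large }j.
\end{equation}
Let $i\in\{j-1,j\}$ and $n=n_i$, so that $n\ge b^4$. On $E_{j,0}$,
\[
n|\hat p_{i,0}-c_j|\le\Big|\sum_{-n<s\le0}(\ee_{\ell(X_s)}-c_j)\ind_{\{L_s\le b\}}\Big|+2\sum_{-n<s\le0}\ind_{\{b<L_s\le n_{j+h}\}}.
\]
Let $Y_1,Y_2,\dots$ be the sums of $(\ee_{\ell(X_s)}-c_j)\ind_{\{L_s\le b\}}$ over the successive blocks preceding the one that contains $0$. They are independent and identically distributed, with coordinates bounded by $b$. They are centred, since Kac's formula gives
\[
\tilde\pi(x_\star)\,\EE[Y_1]=\EE\big[(\ee_{\ell(X_0)}-c_j)\ind_{\{L_0\le b\}}\big]=0 .
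\]
The first sum above differs from $Y_1+\dots+Y_l$, for some random $l\le n$, by at most $4b$. By Doob's maximal inequality in each coordinate, its expected norm is at most $4b+2db\sqrt n\le4db\sqrt n$. With \eqref{eq:lipc} and $\sqrt n\ge b^2$, we obtain
\[
\EE\big[\|K_{j,0}\|_\infty\ind_{E_{j,0}}\big]\le2C\Big(\frac{4d}{n_{j-3}}+2\,\PP(n_{j-3}<L_0\le n_{j+h})\Big).
\]
Each value of $L_0$ belongs to at most $h+3$ of the intervals $(n_{j-3},n_{j+h}]$. The series in \eqref{eq:third} therefore converges. \qed

\subsection{Necessity of the Lipschitz condition}\label{app:lip}

We need the fact that an almost invariant measure is, on a petite set, almost proportional to the invariant one.

\begin{lemma}\label{lem:petite}
Let $P$ have invariant probability measure $\bar\pi$, and let $\Cs$ satisfy \eqref{eq:petite} and $\bar\pi(\Cs)>0$. Then, for every finite measure $\mu$,
\[
\big\|\mu|_\Cs-\mu(\Cs)\,\bar\pi(\cdot\mid\Cs)\big\|\le(n/c)\,\|\mu-\mu P\|.
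\]
\end{lemma}

\begin{proof}
Let $G=n^{-1}\sum_{t=1}^nP^t$ and $H=G-c\ind_\Cs\otimes\chi$. The kernel $H$ is sub-Markovian and $c\ind_\Cs=1-H1$, so $\sum_{t\ge0}H^t\ind_\Cs\le1/c$. Let $|g|\le\ind_\Cs$ and $\hat g=\sum_{t\ge0}H^tg$. Then $|\hat g|\le1/c$ and
\[
\hat g-G\hat g=g-c\chi(\hat g)\ind_\Cs .
\]
Integrating against $\bar\pi$ gives $c\chi(\hat g)=\bar\pi(g)/\bar\pi(\Cs)$. Integrating against $\mu$ and using $\|\mu-\mu G\|\le n\|\mu-\mu P\|$ gives the result.
\end{proof}

Assume that (iii) of Theorem~\ref{thm:lip} holds and that \ref{Hlip} fails at some $p_\infty\in U$.

\paragraph{A path of finite length.} For every large $n$ there are $q_n\ne q_n'$ in $U$, within $2^{-n}$ of $p_\infty$, and a set $\B'_n$ such that
\[
\Phi(q_n)(\B_n')>e^{l_n}\,\Phi(q_n')(\B_n'),\qquad l_n:=2^n|q_n-q_n'|\in(0,2].
\]
Form a sequence $(p_i)_{i\ge0}$ by listing the pair $q_n,q_n'$ a total of $\lceil1/l_n\rceil$ times, for each $n$ in turn. Then $p_i\to p_\infty$ and $\sum_i|p_{i+1}-p_i|<\infty$. Let $\B_i=\B_n'$ for the steps from $q_n$ to $q_n'$, and $\B_i=\Y$ for the other steps. Set
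\[
\alpha_i=\Phi(p_i)(\B_i)>0,\qquad \theta_i=1-\Phi(p_{i+1})(\B_i)/\alpha_i\ge0 .
\]
Stage $n$ contributes at least $(1-e^{-l_n})/l_n\ge1/3$ to $\sum_i\theta_i$, so this series diverges. Let $\delta_i=2^{-i}\min_{l\le i}\alpha_l$.

\paragraph{A sequence of instances.} Define $s_{i+1}=s_i(1+2^{-i})\max_ap_i(a)/p_{i+1}(a)$. This sequence converges, and we choose $s_0$ so that the limit is $1$. The vectors $v_0=s_0p_0$ and $v_{i+1}=s_{i+1}p_{i+1}-s_ip_i$ have positive entries, and $\sum_z|v_z|=1$.

Let $1/4\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$, to be chosen below. For $0\le i\le\infty$, instance $i$ has as states the pairs $(z,a)$ with $z$ an integer in $[0,i]$ and $a\in\A$. We take $\ell(z,a)=a$, $x_\star=(0,1)$, $\tilde\pi(z,a)\propto v_z(a)$ and
\[
Q^i_w\big((z,a),(z',a')\big)=
\begin{cases}
\varepsilon_{\max(z,z')}\,v_{z'}(a')w(a')&\text{if }z'\ne z,\\
h^i_w(z)\,v_z^w(a')&\text{if }z'=z,
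\end{cases}
\]
where $h^i_w(z)\ge3/4$ makes the rows sum to $1$. This instance is reversible, has label law $p_i$, and depends only on the $\varepsilon_l$ with $l\le i$. Let $\Es_i$, $P_i$ and $\bar\pi_i$ be its configuration space, kernel and invariant probability measure. A configuration holds finitely many points, so $\Es_i$ increases to $\Es_\infty$. For $z\le i<j\le\infty$ we have $h_w^j(z)\ge h_w^i(z)-\varepsilon_{i+1}$, and hence
\begin{equation}\label{eq:dom}
P_j(\omega,\cdot)\ge(1-2\varepsilon_{i+1})P_i(\omega,\cdot),\qquad\omega\in\Es_i .
\end{equation}
This has two consequences. First, a petite set for $P_i$ is petite for $P_j$. Second, $\mu_i=\bar\pi_\infty|_{\Es_i}$ satisfies $\mu_i\ge(1-2\varepsilon_{i+1})\mu_iP_i$. Since $\mu_i$ and $\mu_iP_i$ have the same mass, $\|\mu_i-\mu_iP_i\|\le4\varepsilon_{i+1}$.

\paragraph{Choice of the $\varepsilon_i$.} Suppose that $\varepsilon_1,\dots,\varepsilon_i$ have been chosen. By \ref{F1}, $\Es_i$ is an increasing union of sets $\mathsf F_{i,n}$ that are petite for $P_i$. With $\Cs_{-1}=\emptyset$, put $\Cs_i=\Cs_{i-1}\cup\bigcup_{l\le i}\mathsf F_{l,n}$, where $n\ge i$ is so large that $\bar\pi_i(\Cs_i)\ge1-\delta_i/8$. This set is petite for $P_i$. By Lemma~\ref{lem:petite}, we can now choose $\varepsilon_{i+1}$ so small that, whatever the later choices,
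\[
\big\|\bar\pi_\infty|_{\Cs_i}-\bar\pi_\infty(\Cs_i)\,\bar\pi_i\big\|\le\delta_i/2 .
\]

\paragraph{Contradiction.} Let $M_i=(\bar\pi_\infty|_{\Cs_i})\Gamma$ and $m_i=M_i(\Y)$. The sets $\Cs_i$ increase to $\Es_\infty$. So the measures $M_i$ increase, and $m_i$ converges to $\bar\pi_\infty\Gamma(\Y)\in(0,1]$. By exactness, $\bar\pi_i\Gamma$ is a multiple of $\Phi(p_i)$, and the last display gives $\|M_i-m_i\Phi(p_i)\|\le\delta_i$. Therefore
\[
m_i\alpha_i-\delta_i\le M_i(\B_i)\le M_{i+1}(\B_i)\le m_{i+1}(1-\theta_i)\alpha_i+\delta_{i+1},
\]
and $m_{i+1}\theta_i\le m_{i+1}-m_i+2^{1-i}$. Summing over $i$ gives $\sum_i\theta_i<\infty$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

The kernel $(I+P)/2$ is itself the kernel of a meta-algorithm, which is exact on the same instances. We replace the algorithm by this one. Let $P^\circ$ and $\bar\pi^\circ$ be its kernel and invariant probability measure on the ideal instance of $p^\circ$, and let $V,C,\rho$ be given by \ref{F2}. Note that $P^\circ V\le(C+\bar\pi^\circ(V))V$.

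\paragraph{Step 1: a family of instances.} Let $\eta\in(0,1)$ be small and set $p_z=(1-\eta)p^\circ+\eta\ee_z$ for $z\in\A$. The linear map $\Lambda u=\sum_zu_zp_z$ is invertible, preserves the sum of the coordinates and fixes $p^\circ$. Let $\X=\A\times\A$, $\ell(z,a)=a$ and $x_\star=(1,1)$. We call $z$ the \textit{mode} of the point $(z,a)$. For $u\in\RR^d$ with $|u|<\eta$, put
\[
Q_w^u\big((z,a),(z',a')\big)=u_{z'}p_{z'}(a')w(a')+\big(1-\langle\Lambda u,w\rangle\big)\ind_{\{z'=z\}}\,p_z^w(a').
\]
This matrix is affine in $u$ and its rows sum to $1$. If $u$ has positive entries, let $\tilde\pi(z,a)=u_zp_z(a)/|u|$. Then $Q^u_w$ is a mixture of an exact draw from $\tilde\pi_w$ and of the Gibbs update of $a$ given $z$. We obtain a reversible instance with $d^2$ states and label law $\Lambda u/|u|$. This law is within $2\eta$ of $p^\circ$, so the algorithm is exact on the instance if $\eta$ is small.

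Let $\kappa$ be the largest of the ratios $p_z(a)/p^\circ(a)$ and of their inverses. Since $\langle p^\circ,w\rangle\le1$, we have for all $|u|<\eta$ and all $w$
\[
\sum_{z'}\big|Q_w^u\big((z,a),(z',a')\big)\big|\le\gamma\,(p^\circ)^w(a'),\qquad\gamma:=\eta\kappa+(1+\eta)\kappa^2,
\]
and $\gamma\to1$ as $\eta\to0$. Let $P_u$ be the signed kernel obtained by using $Q^u_w$ in Algorithm~\ref{alg:meta}, and let $\pr$ be the map that erases the modes from a configuration. The algorithm sees only labels, so for every measurable $f\ge0$,
\begin{equation}\label{eq:domV}
|P_u|(f\circ\pr)\le\gamma\,(P^\circ f)\circ\pr .
\end{equation}
Write $V$ also for $V\circ\pr$, and let $\mathcal M$ be the Banach space of signed measures on configurations with $\|\mu\|_V<\infty$. By \eqref{eq:domV}, $\mu\mapsto\mu P_u$ is a bounded operator on $\mathcal M$. It is affine in $u$ and preserves total mass. The kernel $P_0$, corresponding to $u=0$, is Markovian.

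\paragraph{Step 2: $I-P_0$ is Fredholm of index zero.} Choose $\delta>0$ with $8\delta\bar\pi^\circ(V)+4\delta^2<1$. Choose $n$ and $R$ with $C\rho^n+\bar\pi^\circ(V\ind_{\{r>R\}})\le\delta$, and then $\eta$ so small that $\gamma^n\le2$.

Let $g(\omega,\cdot)$ be the density, with respect to $(P^\circ)^n(\omega,\cdot)$, of the restriction to $\{r\le R\}$ of the measure $(P^\circ)^n(\omega,\cdot)\wedge\bar\pi^\circ$. We take a jointly measurable version with values in $[0,1]$. Split $P_0^n=A+B$, where
\[
A(\omega,\rmd\omega')=g(\pr\,\omega,\pr\,\omega')\,P_0^n(\omega,\rmd\omega').
\]
By \eqref{eq:domV} and \ref{F2}, the operator norms satisfy $\|A\|\le2\bar\pi^\circ(V)$ and $\|B\|\le2\delta$.

Let $\zeta$ be the measure obtained from $\bar\pi^\circ|_{\{r\le R\}}$ by summing over all assignments of modes to the points held. There are at most $d^R$ assignments, so $\zeta\in\mathcal M$. By \eqref{eq:domV}, $A(\omega,\cdot)\le2\zeta$, and $A$ maps the unit ball of $\mathcal M$ into the order interval $[-2\zeta,2\zeta]$. Now $\mathcal M$ is an abstract $L$-space. In such a space order intervals are weakly compact and, by the Dunford--Pettis property, the square of a weakly compact operator is compact \cite[Chapters 4 and 5]{AB}. Thus $A^2$ is compact, and
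\[
\|P_0^{2n}-A^2\|\le2\|A\|\|B\|+\|B\|^2<1 .
\]
It follows that $I-tP_0$ is invertible modulo compact operators for all $t\in[0,1]$. By continuity of the index, $I-P_0$ is Fredholm of index zero.

\paragraph{Step 3: an analytic family of invariant measures.} By Step 2 there is a finite-rank operator $\mu\mapsto\mu F=\sum_{i=1}^q\lambda_i(\mu)\chi_i$, with $\lambda_i\in\mathcal M^*$ and $\chi_i\in\mathcal M$, such that $I-P_0+F$ is invertible. On a small ball $\mathcal O$ around $0$, the inverse $H_u=(I-P_u+F)^{-1}$ exists and is an absolutely convergent power series in $u$. Let $M(u)$ be the $q\times q$ matrix with entries $\ind_{\{i=j\}}-\lambda_j(\chi_iH_u)$. The equation $\mu P_u=\mu$ is equivalent to $\mu=\mu FH_u$. Hence $c\mapsto\sum_ic_i\chi_iH_u$ is a linear bijection from the left kernel of $M(u)$ onto the fixed space of $P_u$ in $\mathcal M$.

The operator $I-P_u$ has index zero, and it is not onto, because its range consists of measures of mass zero. So the fixed space is never trivial, and $\det M(u)=0$ on $\mathcal O$. Suppose that $u$ has positive entries. Then $P_u$ is a Markov kernel with a unique invariant probability measure $\bar\pi_u$. The positive and negative parts of an invariant signed measure are invariant, so the fixed space is the line spanned by $\bar\pi_u$.

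Fix $\varepsilon>0$ with $u^\circ=\varepsilon p^\circ\in\mathcal O$. The matrix $M(u^\circ)$ has rank $q-1$, so some row $c(u)$ of the adjugate of $M(u)$ does not vanish at $u^\circ$. Since $c(u)M(u)=0$, the measures $\mu_u=\sum_ic_i(u)\chi_iH_u$ form a power series on $\mathcal O$ with
\begin{equation}\label{eq:mu}
\mu_uP_u=\mu_u,\qquad\mu_{u^\circ}\ne0 .
\end{equation}

\paragraph{Step 4: homogeneity.} Let $N(u)=\mu_u\Gamma$, which is a power series with values in the signed measures on $\Y$. For $u\in\mathcal O$ with positive entries, $\mu_u$ is a multiple of $\bar\pi_u$. Exactness then gives
\begin{equation}\label{eq:hom}
N(u)=N(u)(\Y)\;\Phi(\Lambda u/|u|),\qquad\text{and}\qquad N(u^\circ)(\Y)\ne0 .
\end{equation}
Taking $u=\varepsilon\Lambda^{-1}p$ shows that $\Phi$ is analytic near $p^\circ$.

Write $N=\sum_kN_k$ with $N_k$ homogeneous of degree $k$, and pick $k$ such that $N_k(\cdot)(\Y)\not\equiv0$. Replace $u$ by $tu$ in \eqref{eq:hom}, for $t\in(0,1]$. The argument of $\Phi$ does not change. Comparing the coefficients of $t^k$ gives
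\[
N_k(u)=N_k(u)(\Y)\,\Phi(\Lambda u/|u|).
\]
So the form $\Psi=N_k\circ\Lambda^{-1}$ satisfies $\psi\Phi=\Psi$ near $p^\circ$. Finally, $\{\psi\ne0\}$ is dense in $\Delta$ and $\Phi$ is continuous near $p^\circ$. Hence, near $p^\circ$, $\Phi(p)$ lies in the span of the coefficients of $\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:rat}(i)}\label{app:global}

Proposition~\ref{prop:local} applies at every point of $U$, so $\Phi$ is analytic on $U$. As $U$ is connected, an identity $\psi\Phi=\Psi$ that holds near one point holds on all of $U$. Among the forms that satisfy it with $\psi\not\equiv0$, take one of minimal degree. We show that $\psi$ has no zero in $U$. Then \ref{Hrat} holds for $\Psi$ or for $-\Psi$.

Let $\Psi^j$ and $\Phi^j$ be the coordinates of $\Psi$ and $\Phi$ in a basis of the span of the coefficients of $\Psi$. Extend $\Phi$ to the cone over $U$ by $\Phi(tp)=\Phi(p)$. By minimality, the homogeneous polynomials $\psi,\Psi^1,\Psi^2,\dots$ have no nonconstant common factor over $\RR$, and hence none over $\mathbb C$. Suppose that $\psi(p)=0$ for some $p\in U$, and let $g$ be an irreducible complex factor of $\psi$ that vanishes at $p$. The identities $\Psi^j=\psi\Phi^j$ extend to a complex neighbourhood of $p$. So each $\Psi^j$ vanishes on a nonempty open subset of the irreducible hypersurface $\{g=0\}$. Such a subset is Zariski dense in the hypersurface, so $g$ divides every $\Psi^j$. This is a contradiction. \qed

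\subsection{Proof of Theorem~\ref{thm:rat}(ii)}\label{app:geo}

Multiplying $\Psi$ by $\sum_ap(a)$ if needed, assume that $k\ge1$, and take the coefficients $\nu_a$ in \eqref{eq:form} symmetric in $(a_1,\dots,a_k)$. They are then linear combinations of values $\Psi(p)$ with $p\in U$. By \ref{Hlip}, they have bounded densities $g_a$ with respect to $\nu=\Phi(p_*)$. Let the driver consist of $k$ independent instrumental chains, with their labels as record, and let
\[
\xi_t=g_{(\ell(X_t^1),\dots,\ell(X_t^k))}.
\]
As $Q$ is aperiodic, the product chain is irreducible and \ref{H1} holds. The weights take finitely many values, so \ref{H2} holds with $\bar\xi=\psi(p)f_p$. Proposition~\ref{prop:signed} gives exactness.

Suppose now that $Q$ is geometrically ergodic. So is the product chain. Under stationarity, the average over $t$ steps of a bounded function of a geometrically ergodic chain deviates from its mean by a fixed amount with probability exponentially small in $t$ \cite{DG}. Applying this to the frequencies of the values of $\xi_t$ shows that the time $\tau$ in \eqref{eq:loynes} has an exponential tail.

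Let $\hat P$ be the kernel of $(Z_t,D_t)$, let $\hat\pi$ be its invariant probability measure, and let $y=(z,D)$ satisfy $\hat\pi(y)>0$. Put $l=\lfloor n/2\rfloor$ and
\[
E_n=\Big\{Z_0=z,\ \max_{0\le t\le l}(-S_t)=D\Big\}.
\]
By \eqref{eq:loynes}, for large $n$,
\[
|\hat P^n(y,y)-\hat\pi(y)|\le\frac{\PP(\tau>l)}{\PP(Z_0=z)}+\big|\PP(E_n\mid Z_{-n}=z)-\PP(E_n)\big|+\PP(\tau>l).
\]
The event $E_n$ depends only on $Z_{-l},\dots,Z_0$, so all three terms decrease geometrically. By \ref{F3}, the return time to $y$, counted in rounds, has an exponential moment. Rounds have bounded length, because $\varrho_t\le\max_a\|g_a\|_\infty$. The return time to the corresponding configuration thus has an exponential moment under $P$, and also under $(I+P)/2$. A second use of \ref{F3} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

If (ii) holds, then $\Phi$ satisfies \ref{Hlip}, and \ref{Hrat} with $k=1$. The algorithm of Section~\ref{app:geo} is then single-trajectory, which gives (i).

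Assume (i), fix $p^\circ\in\Delta$, and use the notation of Section~\ref{app:local}. The modification made there keeps the algorithm single-trajectory. Let $\beta$ be its reading probability. Under $P_0$ the mode of the held point never changes, and on mode $z$ the chain is a copy of the chain on the ideal instance of $p_z$. Let $\bar\pi^z$ be its unique invariant probability measure and let $b_z=\bar\pi^z(\beta)$. We have $b_z>0$. Otherwise the held point would never move in stationarity, and fixing its label to two different values would give two invariant probability measures.

Let $\mu^{(k)}$ be the first nonzero homogeneous part of the series $\mu_u$ in \eqref{eq:mu}. The vectors $v\in\Delta$ with $\mu^{(k)}(v)\ne0$ are dense; fix one. As $t\downarrow0$, we have $t^{-k}\mu_{tv}\to\mu^{(k)}(v)$. Each $\mu_{tv}$ is a multiple of a probability measure, so the limit has nonzero mass. Hence $\bar\pi_{tv}$ converges in norm. Its limit is $P_0$-invariant, and so equals $\sum_zc_z\bar\pi^z$ for some probability vector $(c_z)$.

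Under $P_{tv}$, each reading step redraws the mode from $v$ with probability $t$. Let $\ind_z$ be the indicator that the held point has mode $z$. The equation $\bar\pi_{tv}P_{tv}\ind_z=\bar\pi_{tv}\ind_z$ reads
\[
\bar\pi_{tv}(\beta\ind_z)=v_z\,\bar\pi_{tv}(\beta).
\]
Letting $t\downarrow0$ gives $c_z\propto v_z/b_z$. By exactness, $\bar\pi_{tv}\Gamma$ is a multiple of $\Phi(\Lambda v)$ for every small $t$. In the limit,
\[
\Phi(\Lambda v)\propto\sum_zv_z\,\bar\pi^z\Gamma/b_z .
\]
By continuity, $\psi\Phi=\Psi$ therefore holds near $p^\circ$ for a form of degree $1$ with $\psi\not\equiv0$. The minimal degree in Section~\ref{app:global} is thus at most $1$. Consequently there are signed measures $\nu_a$ such that $\sum_ap(a)\nu_a$ is a positive multiple of $\Phi(p)$ for all $p\in\Delta$. Letting $p\to\ee_a$ shows that $\nu_a\ge0$. Writing $\nu_a=\varrho(a)G(a,\cdot)$ gives (ii). \qed

\end{document}
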